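# On the Accuracy of Non-Anticipating Strong Embeddings of Partial Sums, of the Empirical Process and of the Product Limit Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_k$ be a random walk with step distribution $\mu$. We look for a nearby random walk $T_k$ with step distribution $\nu$ such that $T_k$ is computed from $S_1,\dots,S_k$ and an independent randomization. Suppose that $\mu$ and $\nu$ have mean $0$, variance $1$ and finite moments of all orders, and that their moments first differ at order $r$. We prove that the best possible order in probability of $\max_{k\le n}|S_k-T_k|$ is exactly
$$n^{1/\beta},\qquad \beta=2+(r-2)2^r .$$
For normal $\nu$ this is $n^{1/10}$ if $\mu$ has a non-zero third moment, and $n^{1/34}$ for the simple symmetric walk. For the uniform empirical process the corresponding exact order is $n^{-2/5}$. The same holds for the product limit process with continuous distributions, on an interval where the probability of being at risk stays positive. Finally, for steps with an exponential moment and a non-zero third moment, the look-ahead needed to reach the logarithmic Komlós–Major–Tusnády error is $\sqrt n$ steps, up to logarithmic factors.

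*Key words and phrases.* Strong embedding, causal coupling, empirical process, product limit estimator.

## 1. Introduction

This paper deals with strong embeddings which have to be built while the data arrive. We determine the exact order of their error. It is always a power of the sample size in the cases considered here, but a much smaller power than the one given by Skorokhod's method.

The motivation comes from survival analysis. Major and Rejtő [mr2] estimate multiple integrals with respect to the empirical measure uniformly along an increasing family of sets $X_t$. Their purpose is to reduce estimators such as the product limit estimator to linear functionals of the empirical process, which can then be embedded in a Gaussian process (see [mr]). In these applications the sample points in $X_t$ are what has been observed by time $t$. The product limit estimator at time $t$ uses only these points, whereas the Hungarian construction of its Gaussian approximation starts from the whole sample.

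It is natural to ask whether this use of the future is necessary. If it is avoided, then every stopping time of the Gaussian process is a randomized stopping time of the experiment. We first recall the theorem of Komlós, Major and Tusnády [kmt], in which no such restriction is imposed.

**Theorem A.** *Let $S_k$ be the partial sums of i.i.d. variables $\xi_i$ with mean $0$, variance $1$ and $Ee^{c|\xi_1|}<\infty$ for some $c>0$. On an extension of the probability space there is a random walk $T_k$ with standard normal steps such that*
$$P\Big(\max_{k\le n}|S_k-T_k|>C\log n+x\Big)\le Ce^{-x/C}$$
*for all $n$ and $x>0$, where $C$ depends only on the distribution of $\xi_1$.*

Let $\mathcal F_t$ be the $\sigma$-algebra generated by the data up to time $t$. We call a process *non-anticipating* if its value at each time $t$ is measurable with respect to $\mathcal F_t\vee\sigma(\zeta)$, where $\zeta$ is a random element independent of the data. For a walk $S$ we take $\mathcal F_k=\sigma(S_1,\dots,S_k)$. A *$\mu$-walk* is the sequence of partial sums of i.i.d. variables with distribution $\mu$.

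**Theorem 1.** *Let $\mu$ and $\nu$ be distributions on the line with mean $0$, variance $1$ and finite moments of all orders. Suppose that their moments agree below order $r\ge3$ and differ at order $r$. Put $\beta=2+(r-2)2^r$, and let $S$ be a $\mu$-walk. There is a constant $C=C(\mu,\nu)$ such that the following hold for all $n\ge1$ and $x\ge1$.*

*(i) Every non-anticipating $\nu$-walk $T$ satisfies*
$$P\Big(\max_{k\le n}|S_k-T_k|\le x\Big)\le C\,(x^\beta/n)^{2^{-r}}.\tag{1.1}$$

*(ii) There is a non-anticipating $\nu$-walk $T$, depending on $n$ and $x$, such that*
$$P\Big(\max_{k\le n}|S_k-T_k|>x\Big)\le C\,(n/x^\beta)^{1/3}.\tag{1.2}$$

For $r=3,4,5$ the exponent $1/\beta$ equals $\frac1{10},\frac1{34},\frac1{98}$. Either distribution may be the normal one. Thus the theorem covers both the construction of a Gaussian walk from data and the simulation of data from a Gaussian walk.

*Remark.* Apply (1.2) on consecutive blocks of length $2^i$ with $x^\beta=2^ii^4$. The Borel–Cantelli lemma gives a single non-anticipating $\nu$-walk with $S_n-T_n=O((n\log^4n)^{1/\beta})$ almost surely. By (1.1), the relation $S_n-T_n=o(n^{1/\beta})$ has probability zero for every non-anticipating $\nu$-walk.

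To state the statistical result we need some notation. Take $n$ positive lifetimes and $n$ positive censoring times, all independent, with continuous distribution functions $F$ and $G$. The uncensored case $G\equiv0$ is allowed. We observe the minima $Z_i$ and the indicators $\delta_i$ of being uncensored. Here $\mathcal F_t$ is generated by the events $\{Z_i\le s,\ \delta_i=a\}$ with $s\le t$. For $a=0,1$ put
$$H^a(t)=P(Z_1\le t,\ \delta_1=a),\qquad U^a(t)=\#\{i\colon Z_i\le t,\ \delta_i=a\}-nH^a(t),$$
and let $\bar H=1-H^0-H^1$. Fix $t^*$ with $F(t^*)>0$ and $\bar H(t^*)>0$. The process
$$L_n(t)=\int_0^t\frac{dU^1}{\bar H}+\int_0^t\frac{U^0+U^1}{\bar H^2}\,dH^1\tag{1.3}$$
has covariance $n\,d(s\wedge t)$, where $d(t)=\int_0^t\bar H^{-2}dH^1$. Let $\hat F_n$ be the product limit estimator. We use the following consequence of the representation theorem in [mr].

**Theorem B.** *We have $\sup_{t\le t^*}|n(\hat F_n(t)-F(t))-(1-F(t))L_n(t)|=O(\log n)$ in probability.*

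**Theorem 2.** *Consider either of the following cases.*

*(a) $\Gamma_n=\sqrt n(\hat F_n-F)$ on $[0,t^*]$ under the above assumptions, and $\Gamma(t)=(1-F(t))W(d(t))$ with a Wiener process $W$.*

*(b) $\Gamma_n$ is the standardized uniform empirical process on $[0,1]$, and $\Gamma$ is a Brownian bridge.*

*For every $\varepsilon>0$ there are constants $0<c<C$ such that the following holds for all large $n$. Some non-anticipating process $B_n$ distributed as $\Gamma$ satisfies*
$$P\big(\sup|\Gamma_n-B_n|>Cn^{-2/5}\big)\le\varepsilon ,$$
*and every non-anticipating process $B_n$ distributed as $\Gamma$ satisfies*
$$P\big(\sup|\Gamma_n-B_n|\le cn^{-2/5}\big)\le\varepsilon .$$

Without the restriction the error is $O(n^{-1/2}\log n)$ in both cases, by [kmt] and [mr]. Our last result shows, for random walks, how far ahead one has to look to recover the logarithmic error. We say that $T$ has *look-ahead* $\ell$ if $T_k$ is measurable with respect to $\mathcal F_{k+\ell}\vee\sigma(\zeta)$ for all $k$.

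**Theorem 3.** *Assume the conditions of Theorem A and $E\xi_1^3\ne0$. There is a constant $C$ such that the following hold for $n\ge3$ and $1\le\ell\le n$.*

*(i) If $1\le x\le\sqrt\ell$, then every standard normal walk $T$ with look-ahead $\ell$ satisfies*
$$P\Big(\max_{k\le n}|S_k-T_k|\le x\Big)\le C(x^6\ell^2/n)^{1/8}\log^3n .$$

*(ii) Some standard normal walk $T$ with look-ahead $\ell$ satisfies*
$$P\Big(\max_{k\le n}|S_k-T_k|>C\log n\Big)\le C(\sqrt n\log n/\ell)^{1/2}.$$

The classical comparison is the Skorokhod–Strassen embedding [str]. It becomes non-anticipating after a delay of $n^{1/2+o(1)}$ steps, and its error is $n^{1/4+o(1)}$. Kiefer [kf] showed that the exponent $1/4$ is exact for that scheme.

In optimal transport, non-anticipating couplings are called causal; see [las] and [bbl]. The closest quantitative work that I know is [bbp]. It applies Theorem A on separate blocks to estimate a distance which permits a short look-ahead in both directions. Moment matching is a familiar way of improving unrestricted couplings (see [cmu] for a recent treatment). I know of no earlier determination of the optimal causal rate.

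Two known ideas enter the proofs. Prescribing the conditional law of a hidden state given the output is the idea of intertwining; see [rp] and [df]. Steering a process by a small drift and paying for it in total variation is used in asymptotic coupling; see [hms]. The exponent $\beta$ comes from a hierarchy of controls for the conditional moments of the error.

Section 2 contains three lemmas, the first of which yields the lower bounds in Theorems 1 and 2. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5.

## 2. Proof of three auxiliary Lemmas

Both halves of Theorem 1 rest on the conditional distribution of the error $S_k-T_k$ given $T_1,\dots,T_k$. Informally, the difference of the $r$-th moments pushes the $r$-th conditional moment in one direction. The $j$-th conditional moment can be pushed back only by adding noise to a lower one, which then has to be held in place in its turn. At each step down the normalized size of the noise is squared. The chain ends at the moment of order zero, which is the conditional probability that the coupling has not failed.

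Throughout, $C$ denotes constants which do not depend on $n$, $x$ or $\ell$ and which may change from line to line.

**Lemma 1.** *Let $\xi_k,\eta_k$, $1\le k\le n$, be adapted to a filtration $\mathcal H_k$. Suppose that the $\eta_k$ are independent of each other and that $E\xi_k^{2r},E\eta_k^{2r}\le K$. Let $\kappa_k$ be numbers of the same sign with $|\kappa_k|\ge1/K$, and assume that*
$$\sum_{k=1}^nE\big|E(\xi_k^j\mid\mathcal H_{k-1})-E\eta_k^j-\kappa_k1_{\{j=r\}}\big|\le K\sqrt n,\qquad1\le j\le r.\tag{2.1}$$
*Then the partial sums $S_k$ of the $\xi_i$ and $T_k$ of the $\eta_i$ satisfy (1.1) for all $x\ge1$, with $C=C(K,r)$.*

*Proof.* Put $h=1/x$ and $t=nh^2$. We may assume $t\ge1$. Let $e_k=h(S_k-T_k)$, let $I_k$ be the indicator of $\{\max_{i\le k}|e_i|\le1\}$, and let $\mathcal G_k=\sigma(\eta_1,\dots,\eta_k)$. Define
$$m_{jk}=E(I_ke_k^j\mid\mathcal G_k),\quad\Delta_{jk}=m_{jk}-m_{j,k-1},\quad b_{jk}=E(\Delta_{jk}\mid\mathcal G_{k-1}),\quad V_j=\sum_kE\Delta_{jk}^2 .$$
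We have $|m_{jk}|\le1$ and $m_{jk}^2-m_{j,k-1}^2=2m_{j,k-1}\Delta_{jk}+\Delta_{jk}^2$. Hence
$$V_j\le1+2\sum_kE|m_{j,k-1}b_{jk}|\le1+2\sum_kE|b_{jk}|.\tag{2.2}$$
Since $I_k$ decreases, $\sum_kE|b_{0k}|\le1$, and so $V_0\le3$.

The relation $e_k+h\eta_k=e_{k-1}+h\xi_k$ gives
$$I_k(e_k+h\eta_k)^j=I_{k-1}(e_{k-1}+h\xi_k)^j-(I_{k-1}-I_k)(e_{k-1}+h\xi_k)^j .$$
Expand the first two powers and take conditional expectations given $\mathcal G_{k-1}\subset\mathcal H_{k-1}$. The terms containing $m_{j-i,k-1}E\eta_k^i$ cancel. For $1\le j\le r$ we get
$$b_{jk}+\sum_{i=1}^j\binom jih^iE(\Delta_{j-i,k}\eta_k^i\mid\mathcal G_{k-1})=1_{\{j=r\}}h^r\kappa_km_{0,k-1}+w_{jk}.\tag{2.3}$$
The remainder $w_{jk}$ collects the errors in (2.1) and the term containing $I_{k-1}-I_k$. The latter difference is non-zero for at most one $k$, and $E\max_k|\xi_k|^j\le C\sqrt n$. Therefore
$$\sum_kE|w_{jk}|\le Ch\sqrt n+E\big(1+h\max_k|\xi_k|\big)^j\le C\sqrt t .$$

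By the Schwarz inequality, $h^i\sum_kE|\Delta_{j-i,k}\eta_k^i|\le C\sqrt{tV_{j-i}}$ for $i\ge1$. Thus (2.2) and (2.3) imply
$$V_j\le C\sqrt t\,\Big(1+\max_{i<j}V_i\Big)^{1/2},\qquad 1\le j<r.$$
By induction, $V_j\le Ct^{1-2^{-j}}$ for $j<r$.

Finally, sum (2.3) over $k$ with $j=r$ and take expectations. We have $|\sum_kEb_{rk}|\le1$ and $Em_{0,k-1}\ge EI_n$, so
$$nh^rEI_n\le Ct^{1-2^{-r}}.$$
This says that $EI_n\le Cx^{r-2}t^{-2^{-r}}$, which is (1.1). ∎

The next lemma allows us to work with constructions which may fail, or whose output has a slightly wrong distribution. A *killed* sequence takes a special value $\dagger$ from some random index on, and it is *alive* before that index.

**Lemma 2.** *Let $\mathsf P$ be a law on $(\mathbb R^d)^n$, and let $\mathsf P_k$ be the law of the first $k$ coordinates. In each of the following cases there is a sequence $Y$ with law $\mathsf P$ such that $Y_k$ is a function of $Y_1',\dots,Y_k'$ and an independent randomization.*

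*(i) $Y'$ is a killed sequence, and for every $k$ the law of $(Y'_1,\dots,Y'_k)$, restricted to the event of being alive at $k$, is at most $\mathsf P_k$. In this case $Y_k=Y'_k$ while $Y'$ is alive.*

*(ii) The law $\mathsf Q$ of $Y'$ satisfies $\sup_A|\mathsf Q(A)-\mathsf P(A)|\le\delta$. In this case $P(Y\ne Y')\le2\sqrt\delta$.*

*Proof.* (i) Let $m_k\le1$ be the density of the restricted law with respect to $\mathsf P_k$. Suppose that $(Y_1,\dots,Y_k)$ has been constructed with law $\mathsf P_k$, and denote its value by $y$. If $Y'$ is alive at $k+1$, put $Y_{k+1}=Y'_{k+1}$. Given $y$, this contributes the measure $m_{k+1}(y,b)\mathsf P(db\mid y)$ to the law of $Y_{k+1}$. Otherwise draw $Y_{k+1}$ from the normalization of $(1-m_{k+1}(y,b))\mathsf P(db\mid y)$. The normalizing constant is exactly the conditional probability of this second case. Hence the two contributions add up to $\mathsf P(db\mid y)$.

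(ii) We may assume $0<\delta<1$. Put $\theta=\sqrt\delta$. Let $l_k$ be the density of $\mathsf Q_k$ with respect to $\mathsf P_k$, defined as $\infty$ on the singular part. Kill $Y'$ at the start with probability $\theta$, and otherwise at the first $k$ with $(1-\theta)l_k>1$. Then part (i) applies.

Let $A$ be the event that such a $k$ exists. Splitting $A$ according to the first such $k$ gives $\mathsf P(A)\le(1-\theta)\mathsf Q(A)$. Thus $\mathsf Q(A)\le\delta/\theta$, and the total probability of killing is at most $2\sqrt\delta$. ∎

The last lemma turns proposed conditional densities of the error into a coupling.

**Lemma 3.** *Let $h>0$. For $0\le k\le n$ let $q_k(y)=q_k(\eta_1,\dots,\eta_k;y)$ be non-negative measurable functions which vanish for $|y|>1$ and satisfy $\int q_k\,dy\le1$. Put*
$$v_k(y)=\int q_k(y-ha)\,\mu(da),\qquad w_k(y)=\int q_{k+1}(\eta_1,\dots,\eta_k,b;y-hb)\,\nu(db).$$
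*For a $\mu$-walk $S$ there is a non-anticipating $\nu$-walk $T$ such that*
$$P\Big(\max_{k\le n}|S_k-T_k|\le\frac2h\Big)\ge E\int q_n\,dy-\sum_{k<n}E\int(w_k-v_k)^+dy,\tag{2.4}$$
*where on the right the $\eta_i$ are independent with distribution $\nu$.*

*Proof.* We first build a killed sequence. Whenever we draw from a subprobability measure, the missing mass means killing. Draw $e_0$ from the density $q_0$. If the sequence is alive at $k$, put $y=e_k+h\xi_{k+1}$, where $\xi_{k+1}=S_{k+1}-S_k$. Draw $\eta_{k+1}$ from
$$\frac{q_{k+1}(\eta_1,\dots,\eta_k,b;y-hb)}{\max(v_k(y),w_k(y))}\,\nu(db)\qquad(0/0=0),$$
and set $e_{k+1}=y-h\eta_{k+1}$.

Let $\tilde q_k$ be the density of $(\eta_1,\dots,\eta_k,e_k)$ on the event of being alive, with respect to $\nu^k\times dy$. Define $\tilde v_k$ from $\tilde q_k$ as $v_k$ was defined from $q_k$. Since $\xi_{k+1}$ is independent of the past,
$$\tilde q_{k+1}(\dots,b;y-hb)=q_{k+1}(\dots,b;y-hb)\,\frac{\tilde v_k(y)}{\max(v_k(y),w_k(y))}.$$
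By induction $\tilde q_k\le q_k$. The same formula gives
$$E\int(q_{k+1}-\tilde q_{k+1})\le E\int\big(\max(v_k,w_k)-\tilde v_k\big)=E\int(w_k-v_k)^++E\int(q_k-\tilde q_k).$$
Hence the probability of being alive at $n$ is at least the right-hand side of (2.4).

As $\int\tilde q_k\le1$, Lemma 2(i) completes the $\eta_k$ to the steps of a non-anticipating $\nu$-walk $T$. While the sequence is alive, $h|S_k-T_k|=|e_k-e_0|\le2$. ∎

## 3. Proof of Theorem 1

Part (i) is Lemma 1 with $\mathcal H_k=\mathcal F_k\vee\sigma(\zeta)$ and with $\kappa_k$ equal to the difference of the $r$-th moments.

To prove part (ii), put
$$h=2/x,\qquad\theta=(nh^\beta)^{1/3}.$$
We may assume that $\theta\le1/2$ and that $h$ is smaller than any prescribed constant, since (1.2) is trivial otherwise. We shall construct functions to which Lemma 3 applies. Below, $\xi$ has distribution $\mu$, and $\eta,\eta_1,\eta_2,\dots$ are independent with distribution $\nu$.

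**An identity for one step.** Let $M_\mu(z)=\sum_iE\xi^i\,z^i/i!$ and $M_\nu(z)$ be the formal moment series. Since $M_\nu'(z)=z+\cdots$, the quotients
$$a(z)=\frac{M_\mu(z)-M_\nu(z)}{M_\nu'(z)},\qquad b(z)=\frac{zM_\nu(z)}{M_\nu'(z)}$$
are formal power series, and $a(z)$ starts with the power $z^{r-1}$. Truncate both after degree $\beta$. Write $Df=-f'$, and put $A=a(hD)$ and $B=b(hD)$.

Let $p$ and $u$ be functions on the line, supported in $[-1,1]$, whose derivatives up to order $2\beta+2$ are bounded by $C$. Then
$$\int\Big|E\big[p-hDu+\eta(Ap+Bu)\big](y-h\eta)-Ep(y-h\xi)\Big|\,dy\le Ch^\beta.\tag{3.1}$$
Indeed, apply Taylor's formula with integral remainder. Up to an error $O(h^{\beta+1})$ in $L^1$, the functions $Ef(y-h\xi)$, $Ef(y-h\eta)$ and $E\eta f(y-h\eta)$ are given by the truncated series $M_\mu(hD)f$, $M_\nu(hD)f$ and $M_\nu'(hD)f$. So (3.1) follows from the formal identities $M_\nu+M_\nu'a=M_\mu$ and $M_\nu'b=zM_\nu$.

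Thus we may give $p$ a drift $-hDu$ of our choice, at the price of the noise $\eta Bu$.

**The space of functions.** Put $L=8\beta$, $Q=1+(L+1)\beta$ and $M=Q(2\beta+1)$. Let $\rho$ be the probability density proportional to $(1-y^2)_+^M$. Choose a non-zero smooth function $\varphi\ge0$, supported in $[-\frac12,\frac12]$, so small that the functions $\varphi_j=D^j\varphi$ satisfy
$$\sum_{j<r}|\varphi_j|\le\rho/8 .$$

The moments of $\varphi_j$ vanish below order $j$, and the moment of order $j$ does not. Hence there are unique linear functionals $\pi_j$ such that $\Pi f=\sum_{j<r}\pi_j(f)\varphi_j$ has the same moments below order $r$ as $f$. The number $\pi_j(f)$ is a linear combination of the moments of $f$ of order at most $j$.

For $f$ with integral zero write $D^{-1}f(y)=\int_y^\infty f$. Let $E_0$ be the span of $\rho,\varphi_0,\dots,\varphi_{r-1}$. Given $E_i$, let $E_i'$ be the span of the functions $D^lf$ with $f\in E_i$ and $0\le l\le\beta$, where $l=-1$ is also admitted if $i\ge1$. Put $E_{i+1}=(1-\Pi)E_i'$.

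The space $\mathcal E=E_0'+\dots+E_L'$ is finite dimensional and does not depend on $n$ or $h$. Its elements are supported in $[-1,1]$ and are $M-Q$ times continuously differentiable on the whole line. We use the supremum norm $\|\cdot\|$ on $\mathcal E$. All norms on $\mathcal E$ are equivalent, so (3.1) applies to bounded subsets of $\mathcal E$. For the same reason,
$$|f(y)|\le C\|f\|(1-|y|)^{M-Q},\qquad f\in\mathcal E,\ |y|\le1.\tag{3.2}$$

**The recursion.** A *state* consists of numbers $\alpha_0,\dots,\alpha_{r-1}$ and functions $R_i\in E_i$, $1\le i\le L$. It represents the function
$$p=R_0+R_1+\dots+R_L,\qquad\text{where }R_0=(1-\theta)\rho+\sum_{j<r}\alpha_j\varphi_j .$$
Put $N_j=(1-\alpha_j^2)^{-1}$ for $1\le j<r$, and $N_r=1$. We call a state *good* if
$$|\alpha_0|\le\theta,\qquad1\le N_j\le h^{-1/10}\quad(1\le j<r),\qquad\|R_i\|\le h^{r-5/2+i/8}\quad(1\le i\le L).\tag{3.3}$$

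The noise in $\alpha_j$ will have size $s_j=h^{1+(r-2)2^{r-1-j}}$. These numbers satisfy
$$s_{r-1}=h^{r-1},\qquad s_{j-1}=s_j^2/h\le hs_j,\qquad s_0^2=h^\beta.\tag{3.4}$$
In a good state define
$$u_0=\sum_{j=1}^{r-1}s_{j-1}\alpha_jN_j^2\varphi_{j-1},\qquad u_i=h^{3/2}D^{-1}R_i\quad(1\le i\le L),$$
$$g_i=AR_i+Bu_i\quad(0\le i\le L),\qquad u=\sum_{i=0}^Lu_i,\qquad g=\sum_{i=0}^{L-1}g_i .$$
When the next variable $\eta$ is read, the state changes to
$$\begin{aligned}\alpha_0'&=\alpha_0+\eta\,\pi_0(g),\\ \alpha_j'&=\alpha_j-s_j^2\alpha_jN_j^2+\eta\,\pi_j(g),&&1\le j<r,\\ R_i'&=(1-h^{5/2})R_i+\eta\,(1-\Pi)g_{i-1},&&1\le i\le L.\end{aligned}\tag{3.5}$$
Here a prime marks the new value. The function represented by the new state is
$$p^{\rm new}=p-hDu+\eta g=p-hDu+\eta(Ap+Bu)-\eta g_L.\tag{3.6}$$

We start with all $\alpha_j$ and all $R_i$, $i\ge1$, equal to zero. We run (3.5) with $\eta_1,\eta_2,\dots$ until the first time $\tau$ at which the state is not good or $|\eta_\tau|>h^{-1/10}$.

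In a good state $\|u_0\|\le Cs_{r-2}h^{-1/5}\le Ch^{r-1}$. Also $\|AR_i\|\le Ch^{r-1}\|R_i\|$ and $\|Bu_i\|\le C\|u_i\|$. Since $r-1>3/2$, it follows that
$$\|g_i\|\le Ch^{r-1+i/8},\qquad0\le i\le L.\tag{3.7}$$
Moreover,
$$|\pi_j(g)|\le Cs_jN_{j+1}^2,\qquad0\le j<r.\tag{3.8}$$

For $j=r-1$, relation (3.8) follows from (3.7). For smaller $j$, observe that the moments below order $r-1$ vanish for all the functions $AR_i$, and for $Bu_i$ with $i\ge1$. Thus $\pi_j(g)=\pi_j(Bu_0)$, and only the terms of $u_0$ containing $\varphi_0,\dots,\varphi_j$ contribute. The coefficient of $\varphi_j$ is at most $s_jN_{j+1}^2$ in absolute value. By (3.3) and (3.4), the earlier coefficients are at most $hs_jh^{-1/5}\le s_j$. This proves (3.8).

**Lemma 4.** $P(\tau\le n)\le C\theta$.

*Proof.* Since $\eta$ has all moments, $P(\max_{k\le n}|\eta_k|>h^{-1/10})\le Cnh^\beta$. It remains to examine the three conditions in (3.3).

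For $k\le\tau$, the value of $R_i$ at time $k$ is
$$\sum_{l\le k}(1-h^{5/2})^{k-l}\,\eta_l\,1_{\{l\le\tau\}}(1-\Pi)g_{i-1}(l-1),$$
where $g_{i-1}(l-1)$ is the value of $g_{i-1}$ at time $l-1$. For fixed $k$ this is a sum of martingale differences in a fixed finite dimensional space. By Burkholder's inequality and (3.7), its $L^q$ norm for $q\ge2$ is at most
$$C_qh^{-5/4}h^{r-1+(i-1)/8}=C_qh^{1/8}\,h^{r-5/2+i/8}.$$
Take $q=8\beta$. By Markov's inequality, the third condition in (3.3) is violated by time $\tau\wedge n$ with probability at most $Cnh^\beta$.

Next fix $1\le j<r$ and $q\ge2$, and put $f(\alpha)=(1-\alpha^2)^{-q}$. Consider a step from a good state with $|\eta|\le h^{-1/10}$. By (3.8), $|\alpha_j'-\alpha_j|\le Ch^{17/10}$. Therefore $1-\alpha^2$ stays within a factor $2$ of $1/N_j$ between $\alpha_j$ and $\alpha_j'$. On this interval the second derivative of $f$ is at most $C_qN_j^{q+2}$. We also have
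$$\frac{df}{d\alpha}(\alpha_j)\,\alpha_jN_j^2=2q(N_j^{q+3}-N_j^{q+2}),\qquad(\alpha_j'-\alpha_j)^2\le Cs_j^2(1+\eta^2)N_{j+1}^4,$$
and $|E\eta1_{\{|\eta|\le h^{-1/10}\}}|\le Ch^\beta\le Cs_j$. Take the expectation over $\eta$ in Taylor's formula, and then use Young's inequality. This gives
$$\begin{aligned}E\big[(f(\alpha_j')-f(\alpha_j))1_{\{|\eta|\le h^{-1/10}\}}\big]&\le s_j^2\big(-2N_j^{q+3}+C_qN_j^{q+2}N_{j+1}^4\big)\\&\le s_j^2\big(-N_j^{q+3}+C_qN_{j+1}^{4q+12}\big).\end{aligned}$$

Let $\hat\alpha_j$ be the value of $\alpha_j$ at time $\tau\wedge n$, with the last step omitted if its $\eta$ exceeds $h^{-1/10}$ in absolute value. Put $Z_j(q)=E\sum_{k<\tau\wedge n}N_j(k)^q$. Summing the last inequality over time, we obtain
$$Ef(\hat\alpha_j)-1+s_j^2Z_j(q+3)\le C_qs_j^2Z_{j+1}(4q+12).$$
Here $f\ge1$ and $Z_r(q)\le n$ for every $q$. Downward induction on $j$ therefore yields
$$Z_j(q)\le C_qn,\qquad Ef(\hat\alpha_j)\le C_qn\qquad\text{for all }q\ge2.\tag{3.9}$$
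Taking $q=10\beta$, we see that $(1-\hat\alpha_j^2)^{-1}>h^{-1/10}$ has probability at most $Cnh^\beta$.

Finally, $\alpha_0$ stopped at $\tau$ is a martingale. By (3.8), (3.9) and (3.4), its second moment at time $n$ is at most $Cs_0^2Z_1(4)\le Cnh^\beta$. So the first condition in (3.3) is violated with probability at most $Cnh^\beta/\theta^2$. Since $nh^\beta=\theta^3$, the lemma follows. ∎

**Completion of the proof.** Let $p$ be represented by a good state, or by a state reached from a good one with $|\eta|\le h^{-1/10}$. Then all $|\alpha_j|\le1$, so $R_0\ge3\rho/8$. Also $\|R_1+\dots+R_L\|\le Ch^{1/2}$. By (3.2), $p$ can be negative only where $(1-|y|)^Q\le Ch^{1/2}$. Hence its negative part satisfies
$$\|p^-\|\le Ch^{(M-Q)/(2Q)}=Ch^\beta.\tag{3.10}$$
For a step with larger $|\eta|$ we use the bound $\|p^{\rm new}\|\le C(1+|\eta|)$. Consequently $E\int(p^{\rm new})^-\le Ch^\beta$ for a step from any good state.

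Let $p_k$ be the function represented at time $k$. Put $q_k=p_k^+$ for $k<\tau$, and $q_k=0$ otherwise. In a good state
$$\int p=1-\theta+\alpha_0\int\varphi\in\Big[1-\frac{9\theta}8,\ 1-\frac{7\theta}8\Big].$$
Since $\theta\ge h^{\beta/3}$ and $h$ is small, (3.10) shows that $\int q_k\le1$. Thus Lemma 3 applies.

For $k\ge\tau$ we have $w_k=0$. For $k<\tau$ we have $q_k\ge p_k$ and $q_{k+1}\le p_{k+1}+p_{k+1}^-$. Moreover, $\|g_L\|\le Ch^\beta$ by (3.7). Relations (3.1) and (3.6), together with the bound on the negative part, now give $\int(w_k-v_k)^+\le Ch^\beta$. By (2.4) and Lemma 4,
$$P\Big(\max_{k\le n}|S_k-T_k|\le x\Big)\ge(1-2\theta)P(\tau>n)-Cnh^\beta\ge1-C\theta .$$
This is (1.2). ∎

## 4. Proof of Theorem 2

**The lower bound.** Case (b), restricted to $[0,\frac12]$, is a special case of (a). So it is enough to treat (a).

Choose $0=t_0<\dots<t_n=t^*$ with $H^1(t_k)=kH^1(t^*)/n$, and put $J_k=(t_{k-1},t_k]$. Let $\xi_k$ and $\eta_k$ be the increments over $J_k$ of $L_n$ and of $\sqrt nB_n/(1-F)$, respectively. Both are adapted to $\mathcal H_k=\mathcal F_{t_k}\vee\sigma(\zeta)$. The $\eta_k$ are independent centered normal variables with $E\eta_k^2=E\xi_k^2$. By (1.3),
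$$\xi_k=\sum_{i=1}^n\bigg(\frac{\delta_i1_{\{Z_i\in J_k\}}}{\bar H(Z_i)}-\int_{J_k}1_{\{Z_i\ge s\}}\frac{dH^1(s)}{\bar H(s)^2}\bigg).$$

The summands are independent and centered. In each of them the first term lies in $[1,C]$ with probability $H^1(t^*)/n$ and vanishes otherwise, while the second term is $O(1/n)$. Hence $E\xi_k^6\le C$, and $\kappa_k=E\xi_k^3\ge1/C$ for large $n$.

Let $Y_k$ be the number of indices with $Z_i>t_{k-1}$. Only these indices contribute to $\xi_k$, and given $\mathcal H_{k-1}$ their summands are i.i.d. and centered. The first three moments are additive for independent centered variables, so
$$E(\xi_k^j\mid\mathcal H_{k-1})=\frac{Y_k}{EY_k}E\xi_k^j,\qquad j=1,2,3.$$
Since $E|Y_k/EY_k-1|\le C/\sqrt n$, condition (2.1) holds with $r=3$. Lemma 1 and Theorem B give
$$P\big(\sup|\Gamma_n-B_n|\le cn^{-2/5}\big)\le Cc^{5/4}+o(1)$$
for each $c>0$, uniformly in the choice of $B_n$. This proves the lower bound.

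**The upper bound** is based on the following lemma.

**Lemma 5.** *For all $n\ge1$ and $x\ge1$ there is a non-anticipating continuous centered Gaussian process $V=(V^0,V^1)$ on $[0,t^*]$, with the covariance of $U=(U^0,U^1)$, such that*
$$P\big(\sup|U-V|>Cxn^{1/10}\big)\le Cx^{-1/12}.$$

*Proof.* First let $x\le n^{1/20}$. Choose a grid $0=t_0<\dots<t_n=t^*$ on which the increments of $H^0+H^1$ are at most $1/n$.

Let $P_0$ be the model in which the sample size is Poisson with mean $n$. Under $P_0$ we have $U^a(t)=X^a(nH^a(t))$, where $X^0$ and $X^1$ are independent centered Poisson processes of rate one. Apply Theorem 1(ii), with $r=3$ and accuracy $xn^{1/10}$, to each walk $X^a(k)$. Using independent randomizations, we get independent normal walks $T^0$ and $T^1$.

Extend them by further randomization to Wiener processes $W^a$ with $W^a(k+2)-W^a(2)=T^a_k$. Put $\tilde V^a(t)=W^a(nH^a(t))$. Because of the delay by two steps, $\tilde V(t_{k+1})$ is determined by the data up to $t_k$ and the randomization. The oscillations of $X^a$ and $W^a$ on all the unit intervals involved are below $n^{1/10}$ with probability at least $1-C/n$. Thus
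$$P_0\big(\sup|U-\tilde V|>Cxn^{1/10}\big)\le Cx^{-10/3}.\tag{4.1}$$

Now apply the same rule to the actual sample of size $n$. Put $\bar h=\bar H(t^*)$. The law of the data on $[0,t^*]$ has density $l_n(U^0(t^*)+U^1(t^*))$ with respect to $P_0$. The required Gaussian law has density $l(\tilde V^0(t^*)+\tilde V^1(t^*))$ with respect to the $P_0$-law of $\tilde V$. Here
$$l_n(y)=\frac{P(\mathrm{Poisson}(n\bar h)=n\bar h-y)}{P(\mathrm{Poisson}(n)=n)},\qquad l(y)=\bar h^{-1/2}e^{-y^2/(2n\bar h)}.$$
Both functions are bounded by $C$, and $|dl/dy|\le C/\sqrt n$. By the local limit theorem, $|l_n(y)-l(y)|\le C/\sqrt n$ whenever $n\bar h-y$ is an integer.

It follows that (4.1) also holds for the actual sample. Furthermore, the total variation distance between the actual law of $\tilde V$ and the required law is at most
$$E_0\big|l_n(U^0(t^*)+U^1(t^*))-l(\tilde V^0(t^*)+\tilde V^1(t^*))\big|\le C\big(xn^{-2/5}+x^{-10/3}\big)\le Cx^{-10/3}.$$

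Apply Lemma 2(ii) to the sequence $\tilde V(t_k)$. We obtain values $V(t_k)$ with exactly the required joint law, which all agree with $\tilde V(t_k)$ outside an event of probability $Cx^{-5/3}$. Fill in each interval $[t_k,t_{k+1}]$ with the appropriate independent Gaussian bridges. The result is non-anticipating, because $V(t_{k+1})$ is known at time $t_k$. The oscillations between grid points are negligible as before. This proves the lemma for $x\le n^{1/20}$, with the better bound $Cx^{-5/3}$.

For $n^{1/20}<x\le n$, use the construction belonging to $n^{1/20}$. It fails with probability at most $Cn^{-1/12}\le Cx^{-1/12}$. For $x>n$, take $V$ independent of the data, and use $\sup|U|\le2n$ and $E\sup|V|\le C\sqrt n$. ∎

In case (a), integration by parts in (1.3) shows that $L_n=\Phi(U)$ for a linear map $\Phi$ which is bounded in the supremum norm. The value $\Phi(U)(t)$ depends only on $U$ on $[0,t]$. Hence $B_n=(1-F)\Phi(V)/\sqrt n$ is non-anticipating and is distributed as $\Gamma$. Lemma 5 and Theorem B give the required estimate.

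In case (b) we have to reach the endpoint $1$. Put $t_i=1-2^{-i}$, and let $m_i$ be the number of sample points in $(t_i,1]$. Given $\mathcal F_{t_i}$, these points form, after rescaling, a uniform sample of size $m_i$ on $[0,1]$. Let $U_i$ be its centered counting process on $[0,\frac12]$.

For a function $f$ on $[0,\frac12]$, let $\bar f$ be its extension which equals $0$ for $s<0$ and $2(1-s)f(\frac12)$ for $\frac12\le s\le1$. Repeatedly splitting the remaining interval at its midpoint gives
$$\sqrt n\,\Gamma_n(t)=\sum_{i\ge0}\bar U_i\big(2^i(t-t_i)\big).$$

Conditionally on the past, apply Lemma 5 to $U_i$, with a fresh randomization and with $x2^{i/20}$ in place of $x$. Write the resulting process as $\sqrt{m_i}\,b_i$. If $m_i=0$, take for $b_i$ an independent Brownian bridge restricted to $[0,\frac12]$. In either case the conditional law of $b_i$ is that of such a restricted bridge, so the $b_i$ are independent. By the Markov property of the bridge,
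$$B_n(t)=\sum_{i\ge0}2^{-i/2}\,\bar b_i\big(2^i(t-t_i)\big)$$
is a Brownian bridge, and it is non-anticipating.

Outside an event of probability $Cx^{-1/12}$ we have
$$\sqrt n\sup|\Gamma_n-B_n|\le Cx\sum_i2^{i/20}m_i^{1/10}+\sum_i\big|\sqrt{m_i}-\sqrt{n2^{-i}}\big|\sup|b_i|.$$
Since $m_i$ is binomial with mean $n2^{-i}$, the first sum has expectation at most $Cn^{1/10}$. The second has expectation at most $C\sum_i\min(1,\sqrt{n2^{-i}})\le C\log(2n)$. Choosing $x$ large and applying Markov's inequality completes the proof. ∎

## 5. Proof of Theorem 3

(i) We repeat the argument of Lemma 1 for blocks of length $\ell$, with Hermite polynomials in place of powers. We may assume $u=n/\ell^2\ge1$. Put $N=\lfloor n/\ell\rfloor$, $\delta=x/\sqrt\ell\le1$ and $\lambda=\log^6n$.

Let $X_k$ and $Y_k$ be the increments of $S/\sqrt\ell$ and $T/\sqrt\ell$ over the $k$-th block. Put $e_k=\sum_{i\le k}(X_i-Y_i)$ and $y_k=e_k+X_{k+1}$. Let $I_k$ be the indicator of $\{\max_{i\le k}|e_i|\le\delta\}$, and let $\mathcal G_k=\sigma(Y_1,\dots,Y_k)$. With $P_0=1$, $P_1=y$, $P_2=y^2-1$ and $P_3=y^3-3y$, set
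$$m_{jk}=E(I_kP_j(y_k)\mid\mathcal G_k).$$
Then $Em_{jk}^2\le C$. Define $\Delta_{jk}$, $b_{jk}$ and $V_j$ as in Lemma 1, with sums over $k\le N$. Again $V_0\le3$. Put
$$\sigma_{jk}=E(\Delta_{jk}^2\mid\mathcal G_{k-1})^{1/2},\qquad w_k=E\big((I_{k-1}-I_k)(1+|X_k|+|X_{k+1}|)^3\mid\mathcal G_{k-1}\big).$$
The $X_k$ have an exponential moment bounded uniformly in $\ell$. By Jensen's inequality,
$$\sum_kEw_k^2\le E\max_{k\le N+1}(1+2|X_k|)^6\le C\lambda .$$

We have $y_k+Y_k=y_{k-1}+X_{k+1}$. By the look-ahead condition, $X_{k+1}$ is independent of $(y_{k-1},I_{k-1},Y_1,\dots,Y_{k-1})$. Also $P_j(y+z)=\sum_i\binom jiP_{j-i}(y)z^i$. The computation which led to (2.3) therefore gives
$$\big|b_{jk}-1_{\{j=3\}}\ell^{-1/2}E\xi_1^3\,m_{0,k-1}\big|\le C\Big(w_k+\sum_{i<j}\sigma_{ik}\Big),\qquad j=1,2,3.\tag{5.1}$$

The new feature is that $m_{jk}$ is small for $j\ge1$. Indeed, $y_{k-1}=Y_k+e_k$ and $EP_j(Y_k)=0$, so
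$$|m_{j,k-1}|\le\big|E(m_{0k}P_j(Y_k)\mid\mathcal G_{k-1})\big|+C(\delta+w_k)\le C(\sigma_{0k}+\delta+w_k).$$
Thus $\sum_kEm_{j,k-1}^2\le Ct$, where $t=N\delta^2+\lambda\le2ux^2\lambda$.

As in (2.2), $V_j\le C+2\sum_kE|m_{j,k-1}b_{jk}|$. The Schwarz inequality and (5.1) now give, in turn,
$$V_1\le C(t\lambda)^{1/2},\qquad V_2\le Ct^{3/4}\lambda^{1/4}.$$
Finally, use (5.1) with $j=3$ together with $|\sum_kEb_{3k}|\le C$. We obtain
$$N\ell^{-1/2}EI_N\le C\sqrt N\,t^{3/8}\lambda^{1/8}.$$
Since $N/\ell\ge u/2$, this yields $EI_N\le C(x^6/u)^{1/8}\lambda^{1/2}$, which proves (i).

(ii) Apply Theorem A separately on each block of $\ell$ steps. Realize the normal walk of a block as a function of the steps of $S$ in that block and of an independent randomization. Let $D_i$ be the increment of $S$ over block $i$ minus the increment of its normal walk. Then $ED_i^2\le C\log^2n$.

Add $D_i/\ell$ to every normal step of block $i+1$, and call the concatenated walk $\tilde T$. It has look-ahead $\ell$. At the end of block $i$ we have $S-\tilde T=D_i$, so the errors do not accumulate. Hence $\max_{k\le n}|S_k-\tilde T_k|\le C\log n$ with probability at least $1-1/n$.

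Given everything in the first $i$ blocks, the steps of $\tilde T$ in block $i+1$ have relative entropy at most $D_i^2/(2\ell)$ with respect to standard normal steps. By the chain rule and convexity, the law of $(\tilde T_k)_{k\le n}$ has relative entropy at most $Cn\ell^{-2}\log^2n$ with respect to the standard normal walk. By Pinsker's inequality, the total variation distance between the two laws is at most $C\sqrt n\log n/\ell$. Lemma 2(ii) now produces the required walk $T$. ∎

## References

[bbl] Backhoff, J., Beiglböck, M., Lin, Y. and Zalashko, A. (2017) Causal transport in discrete time and applications, *SIAM Journal on Optimization*, **27**, 2528–2562.

[bbp] Bartl, D., Beiglböck, M., Pammer, G., Schrott, S. and Zhang, X. (2025) The Wasserstein space of stochastic processes in continuous time, arXiv:2501.14135.

[cmu] Cattaneo, M.D., Masini, R.P. and Underwood, W.G. (2026) Higher-order Yurinskii coupling, arXiv:2611.41795.

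[df] Diaconis, P. and Fill, J.A. (1990) Strong stationary times via a new form of duality, *Annals of Probability*, **18**, 1483–1522.

[hms] Hairer, M., Mattingly, J.C. and Scheutzow, M. (2011) Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations, *Probability Theory and Related Fields*, **149**, 223–259.

[kf] Kiefer, J. (1969) On the deviations in the Skorokhod–Strassen approximation scheme, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **13**, 321–332.

[kmt] Komlós, J., Major, P. and Tusnády, G. (1975, 1976) An approximation of partial sums of independent RV's and the sample DF, I and II, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, **32**, 111–131 and **34**, 33–58.

[las] Lassalle, R. (2018) Causal transport plans and their Monge–Kantorovich problems, *Stochastic Analysis and Applications*, **36**, 452–484.

[mr] Major, P. and Rejtő, L. (1988) Strong embedding of the estimator of the distribution function under random censorship, *Annals of Statistics*, **16**, 1113–1132.

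[mr2] Major, P. and Rejtő, L. On the tail behavior of the distribution function of multiple stochastic integrals in separable metric spaces, (manuscript).

[rp] Rogers, L.C.G. and Pitman, J.W. (1981) Markov functions, *Annals of Probability*, **9**, 573–582.

[str] Strassen, V. (1967) Almost sure behavior of sums of independent random variables and martingales, *Proceedings of the Fifth Berkeley Symposium*, Vol. II, Part 1, 315–343.
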